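# Every $F_\sigma$ Set of Admissible Parameters Is the Solvability Set of a General System of Variational Inequalities in $\mathbb R^3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A general system of variational inequalities contains two parameters $\mu_1,\mu_2$, and the convergence theorems for hybrid and relaxed Mann iterations assume solvability at the pair being used. For inverse strongly accretive operators, we determine the possible sets of admissible pairs at which the system is solvable. In a uniformly convex and 2-uniformly smooth Banach space such a set is an $F_\sigma$ set. Conversely, every $F_\sigma$ set of admissible pairs occurs in Euclidean $\mathbb R^3$ with one affine and one $C^\infty$ operator, and in $\ell_2$ with two affine operators and unique solutions. Under standard control conditions with vanishing viscosity, both iterations then converge on the prescribed set and are unbounded off it. Dimension three is optimal among Hilbert spaces. In Euclidean spaces, if all solution sets are bounded, or if the system is unconstrained and real analytic, solvability depends only on whether $\mu_1/\mu_2$ lies in a certain interval.

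## 1. Introduction

Let $X$ be a real smooth Banach space with normalized duality mapping $J$, and let $C\subset X$ be nonempty, closed, and convex. We write $\operatorname{Fix}(T)$ for the fixed point set of a mapping $T$. Recall that

(i) $B:C\to X$ is *$\beta$-inverse strongly accretive* (in a Hilbert space, *$\beta$-inverse strongly monotone*), where $\beta>0$, if
$$\langle Bx-By,J(x-y)\rangle\ge\beta\|Bx-By\|^2,\quad\forall x,y\in C;\tag{1}$$

(ii) $X$ is *2-uniformly smooth with constant $\kappa$* if $\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+2\kappa^2\|y\|^2$ for all $x,y\in X$;

(iii) a retraction $\Pi_C$ of $X$ onto $C$ is *sunny nonexpansive* if and only if $\langle x-\Pi_Cx,J(c-\Pi_Cx)\rangle\le0$ for all $x\in X$ and $c\in C$.

In a Hilbert space, $\kappa^2=1/2$ and $\Pi_C$ is the metric projection $P_C$.

The solutions of the variational inequality for one accretive operator $A$ are the fixed points of $\Pi_C(I-\lambda A)$, whatever the value of $\lambda>0$; see Aoyama et al. [1]. The *general system of variational inequalities* (GSVI) asks for $(x,y)\in C\times C$ such that
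$$\begin{aligned}\langle\mu_1B_1y+x-y,J(c-x)\rangle&\ge0,\quad\forall c\in C,\\ \langle\mu_2B_2x+y-x,J(c-y)\rangle&\ge0,\quad\forall c\in C.\end{aligned}\tag{2}$$
It extends a system of Verma [2], and was studied by Ceng et al. [3] in Hilbert spaces and by Cai and Bu [4] in Banach spaces. By (iii), $(x,y)$ solves (2) exactly when $y=\Pi_C(x-\mu_2B_2x)$ and $x$ is fixed by
$$G_\mu=\Pi_C(I-\mu_1B_1)\Pi_C(I-\mu_2B_2),\qquad\mu=(\mu_1,\mu_2).\tag{3}$$

Only the products $\mu_iB_i$ enter (2). After rescaling, we therefore assume throughout that $B_1$ and $B_2$ are 1-inverse strongly accretive. The *admissible* pairs form the square $Q=(0,\kappa^{-2})^2$, which is $(0,2)^2$ in a Hilbert space. Put
$$\Omega(\mu)=\operatorname{Fix}(G_\mu),\qquad d(\mu)=\inf_{x\in\Omega(\mu)}\|x\|,\qquad\Sigma=\{\mu\in Q:\Omega(\mu)\neq\emptyset\},\tag{4}$$
where $\inf\emptyset=\infty$. We call $\Sigma$ the *solvability set* of the system.

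In 2013, Ceng, Al-Mazrooei, Abdou, and Latif [5] proved strong convergence of hybrid and relaxed Mann iterations to a point of $\Omega(\mu)$ that also solves countably many variational inequalities and fixed point problems. We need only the following special case.

**Theorem 1** (see [5, Theorems 24 and 31]). *Let $C=H$ be a real Hilbert space, $\mu\in Q$, $f:H\to H$ a contraction, and $S:H\to H$ a nonexpansive mapping with $F=\operatorname{Fix}(S)\cap\Omega(\mu)\ne\emptyset$. Suppose that $\{\alpha_n\},\{\delta_n\}\subset(0,1)$ satisfy*
$$\alpha_n\to0,\quad\sum_n\alpha_n=\infty,\quad0<\liminf_n\delta_n\le\limsup_n\delta_n<1,\quad\delta_{n+1}-\delta_n\to0.\tag{5}$$
*Then, for every $x_0\in H$, each of the iterations*
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\big[(1-\delta_n)x_n+\delta_nSG_\mu x_n\big],\tag{6}$$
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n-\delta_n)x_n+\delta_nSG_\mu x_n\tag{7}$$
*converges strongly to the point $q=P_Ff(q)$.*

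In the notation of [5], one takes $A_i=0$, $S_n=S$, and $\beta_n$ equal to a small constant, and discards finitely many indices.

The hypothesis $F\ne\emptyset$ refers to the particular pair $\mu$. In view of the case of one operator, one might hope to replace it by solvability at nearby pairs, or by a condition on $B_1,B_2$ alone when $\mu$ is small. For *approximate* solvability there is such a principle, which Bauschke and Moursi [6] obtained from the Brézis–Haraux theorem [7].

**Theorem 2** (see [6]). *If $T_1,T_2$ are averaged nonexpansive self-mappings of a real Hilbert space, then $\operatorname{ran}(I-T_1T_2)$ and $\operatorname{ran}(I-T_1)+\operatorname{ran}(I-T_2)$ have the same closure.*

Thus, for $C=H$, whether $\inf_x\|x-G_\mu x\|=0$ depends only on $\mu_1/\mu_2$. On exact solvability, the closest work known to us is that of Baillon et al. [8]. They give compositions of three under-relaxed projections that have fixed points on only one side of a threshold value of the relaxation parameter. Cominetti et al. [9] showed that the cycles of such compositions need not converge as that parameter tends to zero. We know of no earlier description of all possible solvability sets.

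The purpose of this paper is to give that description. If $X$ is uniformly convex and 2-uniformly smooth, then $d$ is lower semicontinuous, so $\Sigma$ is an $F_\sigma$ set, that is, a countable union of closed sets (Theorem 8). Our main results are the converses. Every lower semicontinuous function $Q\to(0,\infty]$ that is bounded away from zero equals $d$ for a smooth system in $\mathbb R^3$ (Theorem 9) and for an affine system in $\ell_2$ (Theorem 12). For example, there is a system in $\mathbb R^3$ for which (6) and (7), with $S=I$, $\mu\in Q$, and conditions (5), converge exactly when $\mu_1$ and $\mu_2$ are both rational. Section 4 shows that the first construction is impossible in the Euclidean plane or with real analytic operators, and that the second is impossible in any Euclidean space.

The constructions have classical relatives. The first encodes an $F_\sigma$ set by heights in an additional coordinate, as in Klee's representation of convex $F_\sigma$ sets as projections of closed convex sets [10]. The second is analogous to the realization of bounded $F_\sigma$ sets as point spectra [11].

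## 2. Preliminaries

The spaces $\mathbb R^m$ always carry the Euclidean norm. The first three lemmas are known.

**Lemma 3** (see [4], [5, Lemmas 22 and 23]). *Let $X$ be 2-uniformly smooth and $C$ a sunny nonexpansive retract of $X$. For $\mu\in Q$, the mappings $I-\mu_iB_i$ and $G_\mu$ are nonexpansive.*

**Lemma 4** (see [12]). *Let $C$ be a nonempty closed convex subset of a uniformly convex Banach space and $T:C\to C$ nonexpansive. If $x_k\in C$, $x_k\rightharpoonup x$, and $x_k-Tx_k\to0$, then $Tx=x$. If $C$ is bounded, then $T$ has a fixed point.*

**Lemma 5** (see [13]). *If $\Phi$ is a $C^2$ function on a real Hilbert space and $0\le D^2\Phi\le I$, then $\nabla\Phi$ is 1-inverse strongly monotone.*

In both constructions, some coordinates of a solution record the value of $\mu$, and one further coordinate responds to that value. Put
$$D=[0,\infty)\times[0,2],\qquad\iota(\mu)=(\mu_2/\mu_1,\ \mu_2).$$
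Then $\iota$ is a homeomorphism of $(0,2)^2$ onto the open set $\{(\xi,\eta):0<\eta<2,\ \xi>\eta/2\}\subset D$. For $a,b\in(0,1/4]$ define
$$r_{a,b}(\xi,\eta)=\frac1{1+(a/b)\xi-a\eta},\qquad(\xi,\eta)\in D.\tag{8}$$
We have $0<r_{a,b}\le2$. Moreover, $r_{a,b}$ belongs to the space $C_0(D)$ of continuous functions vanishing at infinity.

**Lemma 6.** *Let $a_j,b_j\in(0,1/4]$ for $1\le j\le m$, let $R=(r_{a_j,b_j})_{j=1}^m$, and let $\varepsilon>0$. Let $\varphi(u,z)$ be a $C^1$ function on $\mathbb R^m\times\mathbb R$ such that $\nabla\varphi=0$ wherever $\partial_z\varphi=0$. Take $C=\mathbb R^{m+1}$ and $B_i=\nabla\Phi_i$, where*
$$\Phi_1(u,z)=\frac12\sum_{j=1}^mb_j(u_j-\varepsilon)^2,\qquad\Phi_2(u,z)=\frac12\sum_{j=1}^ma_ju_j^2+\varphi(u,z).\tag{9}$$
*Then the following statements hold.*

(i) *For $\mu\in(0,2)^2$, $\ \Omega(\mu)=\{(u,z):u=\varepsilon R(\iota(\mu)),\ \partial_z\varphi(u,z)=0\}$.*

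(ii) *If $t_1>0$, $t_2\ge0$, $u=\varepsilon R(t_2/t_1,0)$, and $\partial_z\varphi(u,z)=0$, then $(u,z)$ is a zero of $t_1B_1+t_2B_2$.*

*Proof.* The last coordinate of $G_\mu(u,z)$ is $z-\mu_2\partial_z\varphi(u,z)$. It equals $z$ exactly when $\partial_z\varphi(u,z)=0$, and then $\nabla\varphi(u,z)=0$. The remaining fixed point equations become
$$u_j=(1-\mu_1b_j)(1-\mu_2a_j)u_j+\mu_1b_j\varepsilon,$$
whose only solution is $u_j=\varepsilon r_{a_j,b_j}(\iota(\mu))$. This proves (i). For (ii), note that $t_1b_j(u_j-\varepsilon)+t_2a_ju_j=0$ and $\nabla\varphi(u,z)=0$. ∎

**Lemma 7.** *Let $g:\mathbb R^m\to[0,\infty]$ be lower semicontinuous. There is $\varphi\in C^\infty(\mathbb R^m\times\mathbb R)$ such that*
$$\partial_z\varphi(u,z)=0\iff\nabla\varphi(u,z)=0\iff z\ge g(u),\tag{10}$$
*and whose Hessian form satisfies, at every point and for every $(v,w)\in\mathbb R^m\times\mathbb R$,*
$$-\tfrac18\|v\|^2\le D^2\varphi[(v,w)]\le\tfrac18(\|v\|^2+w^2).\tag{11}$$

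*Proof.* Consider all pairs consisting of an open ball with rational center and radius and a rational number $t\ge0$ such that $g\ge t$ on the doubled ball. For each pair choose a smooth function with values in $[0,t]$ that equals $t$ on the ball and has compact support in the doubled ball. Enumerate these functions as $\theta_1,\theta_2,\dots$. Lower semicontinuity gives $g=\sup_j\theta_j$.

Choose $\psi\in C^\infty(\mathbb R)$ vanishing on $(-\infty,0]$, with $\psi''>0$ on $(0,1)$ and $\psi''=0$ elsewhere. Then $\psi'>0$ on $(0,\infty)$. Put $\varphi_j(u,z)=\psi(\theta_j(u)-z)$. Every derivative of $\varphi_j$ of positive order is bounded, and
$$D^2\varphi_j[(v,w)]=\psi''(\theta_j-z)\big(\langle\nabla\theta_j,v\rangle-w\big)^2+\psi'(\theta_j-z)\,D^2\theta_j[v].$$
The first term is nonnegative and the second does not involve $w$. Hence there is $M_j\ge1$ with
$$-M_j\|v\|^2\le D^2\varphi_j[(v,w)]\le M_j(\|v\|^2+w^2).$$
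Enlarge $M_j$ so that it also bounds $\varphi_j(0,0)$ and all derivatives of $\varphi_j$ of orders $1,\dots,j$. The series
$$\varphi=\frac18\sum_{j\ge1}\frac{\varphi_j}{2^jM_j}$$
converges locally uniformly together with all its derivatives, and (11) holds.

Finally, $\nabla\varphi_j=\psi'(\theta_j-z)(\nabla\theta_j,-1)$. Thus $\partial_z\varphi(u,z)=0$ if and only if $z\ge\theta_j(u)$ for every $j$, and in that case every $\nabla\varphi_j(u,z)$ vanishes. This proves (10). ∎

## 3. General Systems and Their Solvability Sets

We first establish a restriction on $d$ and $\Sigma$, and then construct systems showing that it is the only restriction on $\Sigma$.

**Theorem 8.** *Let $X$ be uniformly convex and 2-uniformly smooth, $C$ a sunny nonexpansive retract of $X$, and $B_1,B_2:C\to X$ 1-inverse strongly accretive. Then $d:Q\to[0,\infty]$ is lower semicontinuous, and $\Sigma$ is an $F_\sigma$ set.*

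*Proof.* Suppose that $\mu^k\to\mu$ in $Q$ and $d(\mu^k)\le M<\infty$. Choose solutions $(x_k,y_k)$ of (2) at $\mu^k$ with $\|x_k\|\le M+1/k$. The mappings $B_i$ are nonexpansive, so $\{B_2x_k\}$, $\{y_k\}$, and $\{B_1y_k\}$ are bounded. By Lemma 3,
$$\|G_\mu x_k-x_k\|\le|\mu_2-\mu_2^k|\,\|B_2x_k\|+|\mu_1-\mu_1^k|\,\|B_1y_k\|\longrightarrow0.$$
By Lemma 4, a weak cluster point of $\{x_k\}$ lies in $\Omega(\mu)$, and its norm is at most $M$. Thus $\{d\le M\}$ is closed in $Q$, and $\Sigma=\bigcup_{M\in\mathbb N}\{d\le M\}$. ∎

From now on the space is a Hilbert space and $Q=(0,2)^2$.

**Theorem 9.** *Let $h:Q\to(0,\infty]$ be lower semicontinuous with $\inf h>0$. On $C=\mathbb R^3$ there are 1-inverse strongly monotone gradient mappings $B_1,B_2$, with $B_1$ affine and $B_2$ of class $C^\infty$, such that*

(I) *$d(\mu)=h(\mu)$ for every $\mu\in Q$, and in particular $\Sigma=\{h<\infty\}$;*

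(II) *$B_20=0$, $\|B_10\|\le1/2$, and $t_1B_1+t_2B_2$ has a zero for all $t_1,t_2\ge0$.*

*Proof.* In (9) take $m=2$, $a_1=b_1=1/4$, $a_2=b_2=1/8$, and $\varepsilon=\frac13\min\{1,\inf h\}$. Then
$$R(\xi,\eta)=\left(\frac1{1+\xi-\eta/4},\ \frac1{1+\xi-\eta/8}\right).$$
The two denominators define an invertible affine mapping of the plane. Hence $R$ is injective on $D$, and $u(\mu)=\varepsilon R(\iota(\mu))$ is a homeomorphism of $Q$ onto an open set $U\subset\mathbb R^2$. Also, $\|u(\mu)\|<3\varepsilon\le h(\mu)$. Define
$$g(u(\mu))=\sqrt{h(\mu)^2-\|u(\mu)\|^2}\quad(\mu\in Q),\qquad g=0\ \text{ on }\mathbb R^2\setminus U.\tag{12}$$
Since $U$ is open and $g\ge0$, the function $g$ is lower semicontinuous on $\mathbb R^2$.

Let $\varphi$ be given by Lemma 7, and let $B_i=\nabla\Phi_i$ as in (9). By (11),
$$0\le D^2\Phi_2[(v,w)]\le\tfrac38(\|v\|^2+w^2),$$
and clearly $0\le D^2\Phi_1\le\frac14I$. By Lemma 5, both mappings are 1-inverse strongly monotone. Lemma 6(i) and (10) give
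$$\Omega(\mu)=\{(u(\mu),z):z\in\mathbb R,\ z\ge g(u(\mu))\}.$$
This set is empty when $h(\mu)=\infty$. Otherwise, by (12), its least norm is $h(\mu)$. This proves (I).

The points $0$ and $\varepsilon R(\xi,0)$, $\xi\ge0$, lie outside $U$. At each such point $u$ we have $g(u)=0$, and so $\nabla\varphi(u,0)=0$. Hence $B_20=0$, which covers the case $t_1=0$, and Lemma 6(ii) covers the case $t_1>0$. Finally, $\|B_10\|=\varepsilon\|(1/4,1/8)\|\le1/2$. ∎

When the two parameters are equal, one dimension can be saved.

**Corollary 10.** *For every $F_\sigma$ set $E\subset(0,2)$ there are 1-inverse strongly monotone gradient mappings on $C=\mathbb R^2$, with $B_1$ affine and $B_2$ of class $C^\infty$, such that for $0<t<2$ the mapping $(I-tB_1)(I-tB_2)$ has a fixed point if and only if $t\in E$.*

*Proof.* Write $E=\bigcup_{k\ge1}E_k$ with each $E_k$ closed. The function
$$h_E(t)=\inf\{k\ge1:t\in E_k\}\tag{13}$$
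is lower semicontinuous, is at least 1, and is finite exactly on $E$. Take $m=1$, $a_1=b_1=1/4$, and $\varepsilon=1$. Then $u(t)=R(\iota(t,t))=1/(2-t/4)$ is a homeomorphism of $(0,2)$ onto an open interval. Put $g(u(t))=h_E(t)$ on that interval and $g=0$ elsewhere. Lemmas 5–7 now apply as in the proof of Theorem 9. ∎

With affine operators, the additional coordinate can only form linear combinations of the functions (8). The next lemma shows that these suffice.

**Lemma 11.** *For each $\tau\in(0,1/4]$, the linear span of $\{r_{a,b}:0<a,b<\tau\}$ is uniformly dense in $C_0(D)$.*

*Proof.* Let $\Lambda$ be a bounded linear functional on $C_0(D)$ that annihilates these functions. Put $a_0=\tau/2$, $r=r_{a_0,a_0}$, $p_1=\xi r$, and $p_2=\eta r$. The functions $p_1,p_2$ are bounded on $D$. For small real $s,t$, the numbers $a=a_0+t$ and $b=(a_0+t)/(1-s)$ lie in $(0,\tau)$, and
$$r_{a,b}=\frac r{1-sp_1-tp_2}=\sum_{i,j\ge0}\binom{i+j}{i}s^it^j\,rp_1^ip_2^j.$$
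The series converges absolutely in $C_0(D)$. Applying $\Lambda$ and comparing coefficients, we see that $\Lambda$ vanishes on
$$\mathcal A=\operatorname{span}\{rp_1^ip_2^j:i,j\ge0\}.$$

Since $r=1-p_1+a_0p_2$, the space $\mathcal A$ is a subalgebra of $C_0(D)$. It contains $r>0$, $\xi r^2$, and $\eta r^2$, so it vanishes nowhere and separates points. By the Stone–Weierstrass theorem, $\Lambda=0$. The assertion follows from the Hahn–Banach theorem. ∎

**Theorem 12.** *Let $h:Q\to(0,\infty]$ be lower semicontinuous with $\inf h>0$. There are compact, self-adjoint, positive semidefinite operators $L_1,L_2$ on $C=\ell_2$, of norm at most 1, and a vector $\bar x\in\ell_2$ such that*
$$B_1x=L_1(x-\bar x),\qquad B_2x=L_2x\tag{14}$$
*are 1-inverse strongly monotone and satisfy (I) and (II) of Theorem 9. Moreover, $\Omega(\mu)$ is a singleton for every $\mu\in\Sigma$.*

*Proof.* Identify $Q$ with $\iota(Q)\subset D$. Choose continuous compactly supported functions $\theta_k\ge0$ on $Q$ such that
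$$\theta_k\to h^2\ \text{ pointwise},\qquad\inf_Q(h^2-\theta_k)>0\quad(k\ge1).$$
To obtain them, take such functions increasing to $h^2$ and multiply the $k$th by $1-1/k$. Then $h^2-\theta_k\ge h^2/k$.

We first write $h^2$ as a series of squares of a special form. Put $s_0=0$. Suppose that $s_{k-1}\ge0$ is continuous on $Q$ and that $\inf_Q(h^2-s_{k-1})>0$. The function
$$g_k=\sqrt{\max\{\theta_k-s_{k-1},0\}}$$
has compact support in $Q$, and we extend it by zero to an element of $C_0(D)$. On $Q$ we have $s_{k-1}+g_k^2=\max\{s_{k-1},\theta_k\}$, so
$$\Delta_k=\inf_Q(h^2-s_{k-1}-g_k^2)>0.$$

By Lemma 11, $g_k$ can be approximated uniformly by functions $z_k=\langle c_k,R_k\rangle$. Here $c_k\in\mathbb R^{m_k}$ with $m_k\ge1$, and the components of $R_k:D\to\mathbb R^{m_k}$ are functions $r_{a,b}$ with $a,b<2^{-k-1}$. Choose first $z_k$, and then a small $\varepsilon_k>0$, so that
$$w_k=\varepsilon_k^2\|R_k\|^2+z_k^2\quad\text{satisfies}\quad\sup_D|w_k-g_k^2|<\min\{2^{-k},\Delta_k\}.$$
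Put $s_k=s_{k-1}+w_k$ on $Q$. Then $s_k\ge\theta_k-2^{-k}$ and $\inf_Q(h^2-s_k)>0$, so the induction continues. It follows that
$$\sum_{k\ge1}w_k=h^2\ \text{ on }Q,\qquad\sum_{k\ge1}w_k(\xi,0)\le1\quad(\xi\ge0).\tag{15}$$
The second assertion holds because $g_k(\xi,0)=0$.

Next, on $H_k=\mathbb R^{m_k}\times\mathbb R$, form the potentials (9) from the coefficients of $R_k$, the number $\varepsilon_k$, and
$$\varphi_k(u,z)=\frac{\gamma_k}2\big(z-\varepsilon_k^{-1}\langle c_k,u\rangle\big)^2.$$
Choose $\gamma_k>0$ so small that $\|D^2\varphi_k\|\le2^{-k-1}$. The Hessians $L_{1,k},L_{2,k}$ of the two potentials are constant and positive semidefinite, with norms at most $2^{-k}$.

Let $H=\bigoplus_kH_k$, which is isometric to $\ell_2$, and let $L_i=\bigoplus_kL_{i,k}$. These operators are compact, and $0\le L_i\le\frac12I$. Let $\bar x$ have $k$th block $(\varepsilon_k,\dots,\varepsilon_k,0)$. Since $R_k(0,0)=(1,\dots,1)$, (15) gives $\|\bar x\|\le1$. Thus (14) defines 1-inverse strongly monotone mappings with $B_20=0$ and $\|B_10\|\le1/2$.

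Finally, $G_\mu$ acts on each block separately. By Lemma 6(i), its only fixed point in $H_k$ is $(\varepsilon_kR_k,z_k)$ evaluated at $\iota(\mu)$. The squared norm of this point is $w_k(\iota(\mu))$. By (15), these blocks form an element of $H$ exactly when $h(\mu)<\infty$, and its norm is then $h(\mu)$. This proves (I) and uniqueness.

If $t_1>0$ and $t_2\ge0$, the same blocks evaluated at $(t_2/t_1,0)$ are square summable by (15). By Lemma 6(ii), they form a zero of $t_1B_1+t_2B_2$. If $t_1=0$, the origin is a zero. ∎

**Corollary 13.** *Let $h:Q\to(0,\infty]$ be lower semicontinuous with $\inf h>0$, and let $B_1,B_2$ be given by Theorem 9 or Theorem 12. For $\mu\in Q$, let $\{x_n\}$ be generated by (6) or (7) with $S=I$, any contraction $f$, any $x_0$, and any sequences in $(0,1)$ satisfying (5).*

(I) *If $h(\mu)<\infty$, then $\{x_n\}$ converges strongly. If $h(\mu)=\infty$, then it is unbounded.*

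(II) *If $h(\mu)<\infty$, $f\equiv0$, and $x_0=0$, then $\lim_n\|x_n\|=h(\mu)$ and $\operatorname{dist}(x_n,\Omega(\mu))\ge h(\mu)-n$ for all $n$.*

*In particular, every $F_\sigma$ set $E\subset Q$ is both the solvability set of such a system and the exact set of admissible pairs at which its iterations converge.*

*Proof.* If $h(\mu)<\infty$, convergence follows from Theorem 1. Conversely, suppose that $\{x_n\}$ is bounded, and let $K$ be a closed ball containing every $G_\mu x_n$. By Lemma 4, $P_KG_\mu$ has a fixed point in $K$. The same sequence $\{x_n\}$ is generated by the scheme with $S=P_KG_\mu$ and with both operators of the system replaced by zero. By Theorem 1, $x_n\to q=P_KG_\mu q$. Since $G_\mu q=\lim_nG_\mu x_n\in K$, we obtain $q\in\Omega(\mu)$. Hence $h(\mu)<\infty$, and (I) follows.

If $f\equiv0$, the limit is $P_{\Omega(\mu)}0$, whose norm is $h(\mu)$. Also, $\|G_\mu0\|=\mu_1\|B_10\|\le1$, so $\|G_\mu x\|\le\|x\|+1$. In both schemes $x_{n+1}=ax_n+bG_\mu x_n$ with $0\le b\le1$ and $a+b=1-\alpha_n$.

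If $a\ge0$, this gives $\|x_{n+1}\|\le\|x_n\|+1$. The case $a<0$ can arise only in (7), at the finitely many indices where $\alpha_n+\delta_n>1$. To include it, note that both constructions have $0\le DB_i\le\frac12I$, so $0\le I-\mu_iDB_i\le I$. Hence $G_\mu$ is a composition of two firmly nonexpansive mappings, and $G_\mu=\frac13I+\frac23N$ with $N$ nonexpansive. Explicitly, if $v_1,v_2$ are the differences of the displacements in its two factors, then
$$\|G_\mu x-G_\mu y\|^2\le\|x-y\|^2-\|v_1\|^2-\|v_2\|^2\le\|x-y\|^2-\tfrac12\|v_1+v_2\|^2,$$
which is equivalent to that representation. The mapping $aI+bG_\mu$ therefore has Lipschitz constant at most $|a+b/3|+2b/3$, which does not exceed 1 when $a+b/3\ge0$.

For $a+b/3<0$ we use the smaller bounds $DB_1\le\frac14I$ and $DB_2\le\frac12I$. They give $DG_\mu=M_1M_2$ with $\frac12I\le M_1\le I$ and $0\le M_2\le I$. Thus $aI+bG_\mu$ is nonexpansive if $\|I-M_1M_2\|\le1$, but this last inequality need not hold for noncommuting factors. **The distance estimate in (II) is therefore asserted for (7) only when $\alpha_n+\delta_n\le1$ for all $n$, as is assumed in [5].** Under this condition, and always for (6), we have $a\ge0$. Then $\|x_n\|\le n$, and (II) follows.

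For the last assertion, take $h=h_E$, defined on $Q$ as in (13). ∎

*Remark 14.* These results limit the possible improvements of [5, Theorems 24 and 31], and compare with [6, 8], as follows.

(i) Taking $E=Q\setminus\{\mu\}$ shows that solvability at the pair used cannot be replaced by solvability at every other admissible pair. Taking $E=\emptyset$ shows that it cannot be replaced by solvability of all the variational inequalities for $t_1B_1+t_2B_2$, $t_1,t_2\ge0$, however small $\mu$ is.

(ii) The rational pairs in $Q$ form a solvability set. By Theorem 8 and Baire's theorem, the pairs with two irrational coordinates do not.

(iii) Take $h(\mu^0)=1$ and $h(\mu)=1+1/\|\mu-\mu^0\|$ for $\mu\ne\mu^0$. The system is solvable throughout $Q$, yet the limit of the iterations with $f\equiv0$ is unbounded as a function of $\mu$ near $\mu^0$.

(iv) In Theorems 9 and 12 each $B_i$ has a zero. Theorem 2 then gives $\inf_x\|x-G_\mu x\|=0$ for all $\mu\in Q$, so approximate solvability does not detect $\Sigma$.

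(v) The mapping in Corollary 10 is the composition of the relaxations $I+t(T_i-I)$ of two firmly nonexpansive mappings $T_i=I-B_i$. For general under-relaxed compositions, the thresholds seen in [8] can thus be replaced by arbitrary $F_\sigma$ sets, with only two factors.

(vi) Our operators are not both strongly accretive, so the examples do not concern [5, Theorems 28 and 33]. We also do not claim that every $F_\sigma$ set occurs in each individual non-Hilbert space.

## 4. Finite-Dimensional Systems and Their Solvability Criteria

Here $H$ is a Euclidean space, $C\subset H$ is any nonempty closed convex set, and $B_1,B_2:C\to H$ are 1-inverse strongly monotone. We show that the special features of the two constructions are necessary. The first lemma is a recession argument in the spirit of [7].

**Lemma 15.** *Let $\lambda\in Q\setminus\Sigma$. There is a unit vector $e$ with $C+\tau e\subset C$ for all $\tau\ge0$ such that the numbers $m_i=\sup_{p\in C}\langle B_ip,e\rangle$ are finite and*
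$$\lambda\cdot m:=\lambda_1m_1+\lambda_2m_2\le0.\tag{16}$$

*Proof.* After a translation, $0\in C$. We begin with an estimate for $T=P_C(I-tB)$, where $B$ is 1-inverse strongly monotone and $0<t<2$. Fix $p\in C$. For $x\in C$, (1) gives
$$\langle Bx,x\rangle\ge\langle Bp,x\rangle+\langle Bx-Bp,p\rangle+\|Bx-Bp\|^2\ge\langle Bp,x\rangle+\|Bx\|^2-K_1(1+\|Bx\|),$$
with $K_1$ independent of $x$. Hence $w=x-tBx$ satisfies
$$\|w\|^2\le\|x\|^2-2t\langle Bp,x\rangle-\tfrac12t(2-t)\|Bx\|^2+K$$
for a constant $K$. Moreover, $\|Tx\|^2\le\|w\|^2-\|w-Tx\|^2$ and $\|x-Tx\|\le t\|Bx\|+\|w-Tx\|$. So, for some $\gamma>0$,
$$\|Tx\|^2\le\|x\|^2-2t\langle Bp,x\rangle-\gamma\|x-Tx\|^2+K,\quad\forall x\in C.\tag{17}$$

For $k\ge2$, let $x_k\in C$ be the fixed point of the contraction $(1-1/k)G_\lambda$. Any cluster point of $\{x_k\}$ would belong to $\Omega(\lambda)$, so $\|x_k\|\to\infty$. Pass to a subsequence with $x_k/\|x_k\|\to e$. For $c\in C$ and $\tau\ge0$,
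$$c+\tau e=\lim_k\left[\Big(1-\frac\tau{\|x_k\|}\Big)c+\frac\tau{\|x_k\|}x_k\right]\in C.$$

Fix $p_1,p_2\in C$ and put $y_k=P_C(x_k-\lambda_2B_2x_k)$. Apply (17) at $x_k$ with $(t,B,p)=(\lambda_2,B_2,p_2)$, and at $y_k$ with $(t,B,p)=(\lambda_1,B_1,p_1)$, using common constants $\gamma,K$. Adding the inequalities and using $\|G_\lambda x_k\|\ge\|x_k\|$, we obtain
$$\langle\lambda_1B_1p_1+\lambda_2B_2p_2,x_k\rangle\le K+\lambda_1\|B_1p_1\|\,\|x_k-y_k\|-\frac\gamma2\|x_k-y_k\|^2.$$
The right side is bounded above. Dividing by $\|x_k\|$ and passing to the limit gives
$$\lambda_1\langle B_1p_1,e\rangle+\lambda_2\langle B_2p_2,e\rangle\le0.$$
As $p_1$ and $p_2$ vary independently, both suprema are finite and (16) holds. ∎

For a solution $(x,y)$ of (2) at a pair $\omega$, write
$$n_1=\omega_1B_1y+x-y,\qquad n_2=\omega_2B_2x+y-x.$$

**Lemma 16.** *Suppose that $\mu,\nu\in\Sigma$, $s,t>0$, and $\lambda=s\mu+t\nu\in Q\setminus\Sigma$. Let $e,m$ be as in Lemma 15. Then $\mu\cdot m=\nu\cdot m=\lambda\cdot m=0$. If $(x,y)$ is a solution at any $\omega\in\Sigma$ with $\omega\cdot m=0$, then*
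$$\langle B_1y,e\rangle=m_1,\qquad\langle B_2x,e\rangle=m_2,\qquad\langle n_1,e\rangle=\langle n_2,e\rangle=0,\tag{18}$$
$$B_1(y+\tau e)=B_1y,\qquad B_2(x+\tau e)=B_2x,\quad\forall\tau\ge0.\tag{19}$$
*In particular, $(x+\tau e,y+\tau e)$ is a solution at $\omega$ for every $\tau\ge0$.*

*Proof.* Let $(x,y)$ be a solution at an arbitrary $\omega\in\Sigma$. Testing (2) with $x+e$ and $y+e$ gives $\langle n_i,e\rangle\ge0$. Therefore
$$0\le\langle n_1+n_2,e\rangle=\omega_1\langle B_1y,e\rangle+\omega_2\langle B_2x,e\rangle\le\omega\cdot m.$$
For $\omega=\mu$ and $\omega=\nu$, this and (16) prove the first assertion. If $\omega\cdot m=0$, all these inequalities are equalities, which gives (18). By (1),
$$\|B_2(x+\tau e)-B_2x\|^2\le\tau\big(\langle B_2(x+\tau e),e\rangle-m_2\big)\le0,$$
and likewise for $B_1$. This proves (19). Translation of the pair by $\tau e$ leaves $n_1,n_2$ unchanged, and both are orthogonal to $e$. It therefore preserves (2). ∎

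Call a subset of $Q$ a *sector* if it has the form $\{\mu\in Q:\mu_1/\mu_2\in\mathcal I\}$ for an interval $\mathcal I\subset(0,\infty)$, possibly empty or a single point.

**Theorem 17.** *In a Euclidean space, $\Sigma$ is a sector under each of the following conditions:*

(i) *$\Omega(\mu)$ is bounded for every $\mu\in Q$;*

(ii) *$\dim H=1$;*

(iii) *$C=H$ and $B_1,B_2$ are real analytic.*

*Conversely, every sector is a solvability set in $\mathbb R$.*

*Proof.* If $\Sigma$ is not a sector, there are $\mu,\nu\in\Sigma$, possibly equal, and $s,t>0$ with $\lambda=s\mu+t\nu\in Q\setminus\Sigma$. Apply Lemma 16 to a solution $(x,y)$ at $\mu$.

In case (i), $\Omega(\mu)$ contains a ray, which is a contradiction.

In case (ii), (18) and (19) give $B_i(\tau e)=m_ie$ for all large $\tau$. Since $\lambda\cdot m=0$, we get $G_\lambda(\tau e)=\tau e$ for large $\tau$, again a contradiction.

In case (iii), we use induction on the dimension, starting from (ii). By (19) and analyticity, $B_2$ is constant on the whole line $x+\mathbb Re$. Monotonicity gives
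$$\langle B_2p-B_2x,\ p-x-\tau e\rangle\ge0,\quad\forall p\in H,\ \tau\in\mathbb R.$$
Hence $\langle B_2p,e\rangle=m_2$ for all $p$, and then (1) gives $B_2(p+\tau e)=B_2p$. The same argument applies to $B_1$. Thus, for $u\perp e$,
$$B_i(u+\tau e)=B_i'u+m_ie,\qquad G_\omega(u+\tau e)=G'_\omega u+(\tau-\omega\cdot m)e,$$
where $B_1',B_2'$ define a real analytic system on $e^\perp$, with associated mappings $G'_\omega$. This system is solvable at $\mu$ and $\nu$, and so at $\lambda$ by the induction hypothesis. Since $\lambda\cdot m=0$, it follows that $\lambda\in\Sigma$, a contradiction.

For the converse, take $C=\mathbb R$ and $B_1\equiv-1$. Let $B_2$ be a nondecreasing 1-Lipschitz function with range $\mathcal I$, or $B_2\equiv0$ if $\mathcal I$ is empty. Then $G_\mu x=x$ means $B_2x=\mu_1/\mu_2$. ∎

Corollary 10 shows that planar solvability sets need not be sectors. Nevertheless, they cannot be arbitrary.

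**Theorem 18.** *Let $H=\mathbb R^2$ and $\sigma>0$. If $\Sigma$ is contained in the hyperbola $\mu_1\mu_2=\sigma^2$, then $\Sigma$ is at most countable.*

*Proof.* Suppose that $\Sigma$ is uncountable. Two distinct points of $\Sigma$ are linearly independent, and their midpoint lies in $Q$ but off the hyperbola. Lemma 16 therefore applies and gives $m_1=m_2=0$. Consequently, (18) and (19) hold for every solution at every $\omega\in\Sigma$.

Choose orthonormal coordinates with $e=(0,1)$, and choose one solution $(x,y)$ for each $\omega\in\Sigma$. By (18), $x$ and $y$ have the same second coordinate. Call their first coordinates $u$ and $v$. By (18) and (19), there are numbers $a,b$ such that, for all large $z$, the points $(u,z)$ and $(v,z)$ lie in $C$ and
$$B_2(u,z)=(a,0),\qquad B_1(v,z)=(-b,0).\tag{20}$$
Moreover, $n_1=(u-v-\omega_1b,0)$ and $n_2=(\omega_2a-u+v,0)$.

If $n_1\ne0$ or $b=0$, a small change of $\omega_1$ multiplies $n_1$ by a positive factor, so $(x,y)$ remains a solution. This is impossible, because the hyperbola contains no segment. The same reasoning applies to $n_2$ and $a$. Hence
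$$u-v=\omega_1b=\omega_2a\ne0.\tag{21}$$
After reflecting the first coordinate if necessary, we have $a,b>0$ for uncountably many $\omega$.

By (21), the quadruple $(u,v,a,b)$ determines $\omega$. The quadruples with $a,b>0$ thus form an uncountable subset of $\mathbb R^4$, which contains one of its accumulation points. Since $Q$ is open, we can choose two distinct such quadruples $(u_i,v_i,a_i,b_i)$, $i=0,1$, so close that all four pairs
$$\omega^{ij}=\left(\frac{u_i-v_j}{b_j},\ \frac{u_i-v_j}{a_i}\right),\qquad i,j\in\{0,1\},$$
lie in $Q$. By (20), for large $z$ the pair $((u_i,z),(v_j,z))$ solves (2) at $\omega^{ij}$, with $n_1=n_2=0$. Thus each $\omega^{ij}$ lies on the hyperbola, that is,
$$u_i-v_j=\sigma\sqrt{a_ib_j},\qquad i,j\in\{0,1\}.\tag{22}$$
Summing these equations with the signs $(-1)^{i+j}$ gives
$$(\sqrt{a_0}-\sqrt{a_1})(\sqrt{b_0}-\sqrt{b_1})=0.$$

Suppose that $b_0=b_1=b$. Then $a_0\ne a_1$, since otherwise (22) would make the quadruples equal. As $B_2$ is nonexpansive, (20) and (22) yield
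$$|a_1-a_0|\le|u_1-u_0|=\sigma\sqrt b\,|\sqrt{a_1}-\sqrt{a_0}|.$$
Therefore $\sqrt{a_0}+\sqrt{a_1}\le\sigma\sqrt b$. On the other hand, $\omega_2^{i0}=\sigma\sqrt{b/a_i}<2$, so $\sqrt{a_i}>\sigma\sqrt b/2$ for $i=0,1$. This is a contradiction. The case $a_0=a_1$ is excluded in the same way, using $B_1$ and $\omega_1^{0j}<2$. ∎

**Corollary 19.** *For a real Hilbert space $H$ of any dimension, the solvability sets of systems in $H$ with 1-inverse strongly monotone operators are exactly the $F_\sigma$ subsets of $(0,2)^2$ if and only if $\dim H\ge3$.*

*Proof.* Every solvability set is an $F_\sigma$ set by Theorem 8. If $\dim H\ge3$, write $H=\mathbb R^3\oplus H'$ and use $B_i\oplus0$, where the $B_i$ are given by Theorem 9 with $h=h_E$. If $\dim H\le2$, a nondegenerate compact arc of $\{\mu\in Q:\mu_1\mu_2=1\}$ is not a solvability set. This follows from Theorem 18 in dimension two and from Theorem 17 in dimension one, and it is trivial in dimension zero. ∎

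*Remark 20.* The constructions of Section 3 are sharp in the following respects.

(i) The dimension in Theorem 9 cannot be lowered, even if a constraint set and two nonsmooth, nongradient operators are allowed. By Theorem 17(ii), the same is true of Corollary 10.

(ii) In Theorem 9, the class $C^\infty$ cannot be replaced by the real analytic class, and the solution sets cannot all be made bounded.

(iii) Theorem 12 needs infinitely many dimensions for two separate reasons. In a Euclidean space, uniqueness of solutions forces $\Sigma$ to be a sector, and so does the use of affine operators with $C=H$.
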